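\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\into}{\int_\Omega}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\mb}{\overline m}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Optimal sets for the total tumor population under Gompertz growth:\\
characterization and sharp size of the singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the treatments which maximize the total population in a stationary
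reaction--diffusion model with Gompertz growth, under $L^1$--$L^\infty$ constraints.
The growth rate and the maximal dose are measurable functions lying between positive
constants. Bulai, Gladiali and Pellacci showed that maximizers are bang-bang, and left
open the regularity of the free boundary. In dimension $n\ge2$ we characterize, by a
capacity inequality, the sets which are optimal for some choice of the data. We deduce
that optimal sets have finite perimeter, and that they have no interior singular points
if $n=2$. If $n\ge3$, the interior singular set has zero Hausdorff measure for the gauge
$r^{n-2}\exp(A\sqrt{\ln(1/r)})$, for some $A>0$ depending on the maximizer.

This bound is sharp. For every $A>0$ we construct a measurable growth rate, uniformly
close to a constant, and a small constant maximal dose, for which the maximizer is unique
and its singular set has infinite measure for that gauge. With data of the same kind, the
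optimal set can have infinitely many components in every dimension except two, and the
critical level set of the switching function can have positive measure in dimension one.
\end{abstract}

\section{Introduction}
The effect of a therapy on a diffusing population of tumor cells depends on where the
available dose is delivered. The least effective distributions give either the full dose or
nothing at each point, so they are described by a subset of the tissue. We ask which subsets
arise in this way, and how irregular they can be.

The model is the one studied by Bulai, Gladiali and Pellacci \cite{BGP}. Throughout,
$\Omega\subset\R^n$ is a bounded connected open set of class $C^2$. The cell density solves
\begin{equation}\label{P}
\begin{cases}
-d\Delta u=s(x)u\ln\frac Ku-m(x)u,\quad u>0&\text{in }\Omega,\\
\partial_\nu u=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $d,K>0$ and the treatment $m$ belongs to
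\[
\Mcal:=\Big\{m:\ 0\le m\le\mb\text{ a.e. in }\Omega,\ \into m=M\Big\},
\qquad 0<M<\into\mb .
\]
Unless stated otherwise, the growth rate and the maximal dose satisfy
\begin{equation}\label{ipo}
s,\ \mb\in L^\infty(\Omega),\qquad \operatorname*{ess\,inf}_\Omega s>0,
\qquad \operatorname*{ess\,inf}_\Omega\mb>0 .
\end{equation}
These are the assumptions of \cite{BGP} together with the lower bound on $\mb$, without
which no regularity can hold (Remark \ref{rem:mbar}). The optimization problem is
\begin{equation}\label{max}
\max_{m\in\Mcal}J(m),\qquad J(m):=\into u .
\end{equation}
The switching function of a control $m$ is $\varphi:=up$, where the adjoint state $p$ solves
\begin{equation}\label{adj}
L_up:=-d\Delta p+\Big(m+s-s\ln\frac Ku\Big)p=1\ \text{ in }\Omega,
\qquad\partial_\nu p=0\ \text{ on }\partial\Omega .
\end{equation}

By \cite[Theorem 1.2]{BGP}, a maximizer has the form $m^*=\mb\chi_{\omega^*}$, where
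$\omega^*$ is one of the sets $\{\varphi^*<c^*\}$, $\{\varphi^*\le c^*\}$, and $c^*$ is the
essential supremum of the switching function $\varphi^*$ on $\{m^*>0\}$. Two questions on
this result are left open in \cite{BGP}. The first, at the end of Section 4 there, is whether
the optimality conditions hold with strict inequalities; we understand this as asking whether
$\{\varphi^*=c^*\}$ is negligible. The second, in Remark 3.2 there, concerns the regularity
of the free boundary.

More is known for logistic growth, where the bang-bang property is due to \cite{NY,MNP}.
The work closest to ours is that of Ferreri, Mazari-Fouquer and Prunier \cite{FMP}, on a
class of bilinear problems which contains the logistic one but not \eqref{max}. They prove
that in dimension two the measure theoretic boundary of an optimal set is a finite union of
regular curves. For $n\ge3$ they prove regularity outside a set of dimension at most $n-2$
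when the integral constraint is replaced by a penalization, and they leave the constrained
case open. Their analysis builds on the theory of unstable obstacle problems \cite{MW,CKT},
in which stable point singularities are known to exist in dimension three \cite{ASW}.

Our first result identifies all the optimal sets. Let
\[
X:=\{\psi\in H^1(\Omega):\ \Delta\psi\in L^\infty(\Omega),\
\partial_\nu\psi=0\text{ on }\partial\Omega\},
\]
and, for a compact set $F\subset\overline\Omega$, let
\[
\capa F:=\inf\{\|\eta\|_{H^1(\Omega)}^2:\ \eta\text{ Lipschitz on }\overline\Omega,\
\eta\ge1\text{ on }F\}.
\]
We denote by $\Scal$ the class of sign-changing $\psi\in X$ such that, for some $\Lambda>0$,
\begin{equation}\label{cap}
|F\cap\{|\psi|\le t\}|\le\Lambda\,t\,\capa F
\qquad\text{for all $t>0$ and all compact }F\subset\overline\Omega .
\end{equation}
We call a pair $(\omega,\psi)$ \emph{realizable} if, for all $d,s_0,\varepsilon>0$, there
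exist a growth rate with $\|s-s_0\|_\infty<\varepsilon$, a constant $\mb$ and a total dose
$M$ such that \eqref{ipo} holds, $\mb\chi_\omega$ is the only solution of \eqref{max}, and
$\varphi^*-c^*$ is a positive multiple of $\psi$.

\begin{theorem}\label{th:char}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If \eqref{ipo} holds and $m^*$ solves \eqref{max}, then $\varphi^*-c^*\in\Scal$
and $m^*=\mb\chi_{\{\varphi^*<c^*\}}$ a.e.
\item[(ii)] Conversely, $(\{\psi<0\},\psi)$ is realizable for every $\psi\in\Scal$.
\end{itemize}
\end{theorem}

Thus \eqref{cap} contains everything that can be said about optimal sets under
\eqref{ipo}. The constant $\mb$ in our construction is small. Dividing $d,s,m$ by it gives
an equivalent problem with $\mb\equiv1$, in which $d$ and $s$ are large.

The proof starts from an exact expansion of $J$ whose remainder is comparable to the square
of a negative Sobolev norm. Lower bounds for $J''$ in such norms, their use with
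perturbations of small support, and the passage to $\ln u$ appear in \cite{MNP,FMP}. For
the Gompertz law the estimate is global and two-sided, and this yields the converse
statement. The case $F=\overline\Omega$ of \eqref{cap} is a common \emph{assumption} in
bang-bang control, used to obtain quadratic growth in $L^1$ (see \cite{CWW}). Conditions
comparing a measure with a capacity go back to Maz'ya \cite{Maz}.

We next describe the consequences for the free boundary. For $n\ge2$ we take
$\omega^*=\{\varphi^*<c^*\}$ and set
\[
\Gamma:=\{x\in\Omega:\varphi^*(x)=c^*\},\qquad
\Sigma:=\{x\in\Gamma:\nabla\varphi^*(x)=0\},\qquad
h_A(r):=r^{n-2}e^{A\sqrt{\ln(1/r)}} .
\]
Then $\partial\omega^*\cap\Omega\subset\Gamma$, and $\Gamma\setminus\Sigma$ is a
hypersurface of class $C^{1,\alpha}$ for every $\alpha<1$.

\begin{theorem}\label{th:reg}
Let $n\ge2$, assume \eqref{ipo}, and let $m^*$ solve \eqref{max}.
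\begin{itemize}
\item[(i)] $\Hcal^{n-1}(\Gamma)<\infty$. In particular $|\Gamma|=0$ and $\omega^*$ has
finite perimeter.
\item[(ii)] There is $A>0$, depending on the data and on $m^*$, such that each compact
subset of $\Sigma$ can be covered by $o(1/h_A(r))$ balls of radius $r$, as $r\to0$. In
particular $\Hcal^{h_A}(\Sigma)=\Hcal^{n-2}(\Sigma)=0$ if $n\ge3$.
\item[(iii)] If $n=2$, then $\Sigma=\emptyset$ and $\omega^*$ has finitely many connected
components.
\end{itemize}
\end{theorem}

The proof uses neither blow-ups nor continuity of the coefficients. Near $\Sigma$,
condition \eqref{cap} acts as a Hardy inequality with a logarithmic loss, and we test it
with a small power of the distance to $\Sigma$. That Hardy inequalities restrict the size of
a set is a known principle (see \cite{KZ}). The loss comes from the log-Lipschitz continuity
of $\nabla\varphi^*$, as in the planar argument of Chanillo, Kenig and To
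\cite[Lemma 3.2]{CKT}.

Our main example shows that the gauge in (ii) is the right one.

\begin{theorem}\label{th:sharp}
Let $n\ge3$ and $A>0$. In every domain $\Omega$ there is a realizable pair $(\omega,\psi)$
for which $\Sigma$ is compact and
\[
\Hcal^{h_A}(\Sigma)=+\infty .
\]
In particular $\Sigma$ has Hausdorff dimension $n-2$. At every $x_0\in\Sigma$, the sets
$(\omega-x_0)/r$ converge locally in measure to $\{x_1x_2<0\}$ as $r\to0$.
\end{theorem}

In dimension three, therefore, a unique global maximizer can have cross-shaped
singularities on a Cantor set of dimension one. The building block is the profile
$x_1x_2\ln(x_1^2+x_2^2)$, familiar from the singular solutions of \cite{AW,ASW}. In the
plane such crosses are unstable \cite{MW}. We open the cross along the gaps of a Cantor set,
and show that gaps of vanishing relative size are enough to make it optimal. The growth rate
we obtain is only known to be bounded and measurable, and we make no claim of sharpness for
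smooth $s$.

Finally, the restrictions on the dimension in Theorem \ref{th:reg} are necessary.

\begin{theorem}\label{th:one}
\begin{itemize}
\item[(i)] Let $\Omega=(0,1)$. There is $\psi\in X$, vanishing on $[\frac12,1]$, such that
both $(\{\psi<0\},\psi)$ and $(\{\psi\ge0\},-\psi)$ are realizable.
\item[(ii)] If $n=1$ or $n\ge3$, in every $\Omega$ there is a realizable pair
$(\{\psi<0\},\psi)$ such that $\{\psi<0\}$ has infinitely many connected components, with
pairwise disjoint closures.
\end{itemize}
\end{theorem}

Hence, under \eqref{ipo}, the first question above has a positive answer exactly when
$n\ge2$. For $n=1$ both alternatives of \cite[Theorem 1.2]{BGP} are needed. Part (ii) may be
compared with \cite[Theorem 1.3]{BGP}, where $n=1$, $s$ is constant, $\mb\equiv1$, $d$ is
large, and the optimal set is a single interval.

\medskip
Section \ref{se:ell} contains the expansion of $J$ and some consequences of \eqref{cap}.
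Theorem \ref{th:char} is proved in Section \ref{se:char}, and Theorem \ref{th:reg} in
Section \ref{se:reg}. The examples occupy Sections \ref{se:sharp} and \ref{se:one}.

\medskip
{\bf Notation.}
\begin{itemize}
\item $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, and
$\|g\|_*:=\sup\{\into g\eta:\|\eta\|_{H^1(\Omega)}\le1\}$.
\item $|E|$ is the Lebesgue measure of a set, and $|P|$ the operator norm of a matrix.
$\Hcal^k$ and $\Hcal^h$ are the Hausdorff measures of dimension $k$ and of gauge $h$.
\item $c,C$ are positive constants which may change from line to line.
\item Replacing $u$ by $u/K$ divides $J$ and $\varphi$ by $K$, so from now on $K=1$.
\end{itemize}

\section{The elliptic problem and the cost functional}\label{se:ell}
By elliptic regularity, $X$ is a Banach space for the norm
$\|\psi\|_\infty+\|\Delta\psi\|_\infty$. It embeds in $W^{2,q}(\Omega)$ and in
$C^{1,\alpha}(\overline\Omega)$ for all $q<\infty$ and $\alpha<1$, and
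$s_0-d\Delta:X\to L^\infty(\Omega)$ is an isomorphism for all constants $s_0,d>0$.

We use the following facts from \cite[Proposition 2.1 and Lemma 3.6]{BGP}, which do not
require the lower bound on $\mb$. If $0<\underline s\le s\le\overline s$ and $m\in\Mcal$,
then \eqref{P} and \eqref{adj} have unique solutions, $p$ is bounded, and
\begin{equation}\label{bounds}
e^{-\|\mb\|_\infty/\underline s}\le u\le1,\qquad\inf_\Omega p>0 .
\end{equation}
Consequently $u$, $p$, $\varphi$ and $v:=\ln u$ belong to $X$. Equation \eqref{P} gives
$uL_up=-d\dive(u\nabla p-p\nabla u)+s\varphi$, so the system \eqref{P}, \eqref{adj} is
equivalent to
\begin{equation}\label{system}
m=d\Delta v+d|\nabla v|^2-sv,\qquad
s\varphi=e^v+d\Delta\varphi-2d\dive(\varphi\nabla v),\qquad v,\varphi\in X .
\end{equation}

\begin{lemma}\label{le:exp}
Let $m,\ m+g\in\Mcal$, and let $\varphi$ be the switching function of $m$. Then
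\[
C^{-1}\min\{1,\min\varphi\}\,\|g\|_*^2\le J(m+g)-J(m)+\into\varphi g
\le C\max\{1,\max\varphi\}\,\|g\|_*^2,
\]
where $C$ depends only on $\Omega$, $d$, $\underline s$, $\overline s$ and an upper bound
for $\mb$.
\end{lemma}

\begin{proof}
Let $u,\tilde u$ be the states of $m,m+g$, and put $w=\ln(\tilde u/u)$. By \eqref{system},
\begin{equation}\label{eqw}
g=d\Delta w+2d\nabla v\cdot\nabla w+d|\nabla w|^2-sw .
\end{equation}
Hence $L_u(uw)=u(d|\nabla w|^2-g)$. Testing with $p$ gives
$\into uw=\into\varphi(d|\nabla w|^2-g)$, so that
\[
J(m+g)-J(m)+\into\varphi g=d\into\varphi|\nabla w|^2+\into u\,(e^w-1-w).
\]
By \eqref{bounds}, the last integral is comparable to $\|w\|_2^2$. It remains to show that
$\|w\|_{H^1}$ is comparable to $\|g\|_*$. With $a=u\tilde u$, equation \eqref{eqw} reads
\[
-d\dive(a\nabla w)+saw=-ag,\qquad\partial_\nu w=0,
\]
so $\|w\|_{H^1}$ is comparable to $\|ag\|_*$. By \eqref{P} and \eqref{bounds}, the functions
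$a$ and $1/a$ are uniformly bounded in $W^{1,\infty}(\Omega)$. Therefore $\|ag\|_*$ is
comparable to $\|g\|_*$.
\end{proof}

The next lemma is an application of Maz'ya's truncation method \cite{Maz}.

\begin{lemma}\label{le:maz}
Let $\psi\in X$.
\begin{itemize}
\item[(a)] Condition \eqref{cap} holds for some $\Lambda$ if and only if, for some
$\Lambda'$,
\begin{equation}\label{trace}
\int_{\{|\psi|\le t\}}\eta^2\le\Lambda'\,t\,\|\eta\|_{H^1}^2
\qquad\text{for all }t>0,\ \eta\in H^1(\Omega).
\end{equation}
\item[(b)] If \eqref{trace} holds, then
\begin{equation}\label{growth}
\|g\|_*^2\le C\into|\psi||g|\qquad\text{whenever }|g|\le1 .
\end{equation}
\item[(c)] If $n=1$, $0\in\Omega$, and \eqref{trace} holds for those $\eta$ with
$\eta(0)=0$, then \eqref{growth} holds for those $g$ with $\into g=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By density it suffices to consider Lipschitz functions $\eta$. For $k\in\mathbb Z$ let
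$\eta_k=\min\{(2^{1-k}|\eta|-1)^+,1\}$. Then $\eta_k=1$ on $F_k:=\{|\eta|\ge2^k\}$, and
$\eta_k=0$ outside $F_{k-1}$. The gradients $\nabla\eta_k$ are carried by disjoint sets, so
\[
\sum_k4^k\|\eta_k\|_{H^1}^2\le6\|\eta\|_{H^1}^2 .
\]
Clearly \eqref{trace} implies \eqref{cap}. Conversely, \eqref{cap} gives
\[
\int_{\{|\psi|\le t\}}\eta^2\le\sum_k4^{k+1}|F_k\cap\{|\psi|\le t\}|
\le24\Lambda t\|\eta\|_{H^1}^2 .
\]
This proves (a). Applying \eqref{trace} to each $\eta_k$, we get
\[
\into(|\eta|-|\psi|)^+\le\sum_k2^{k+1}|F_k\cap\{|\psi|\le2^{k+1}\}|
\le24\Lambda'\|\eta\|_{H^1}^2 .
\]
Thus $\into g\eta\le\into|\psi||g|+24\Lambda'\|\eta\|_{H^1}^2$ if $|g|\le1$. Optimizing over
the multiples of $\eta$ yields
\[
\Big(\into g\eta\Big)^2\le96\Lambda'\|\eta\|_{H^1}^2\into|\psi||g|,
\]
which proves (b). In case (c) the same argument works when $\eta(0)=0$, since then
$\eta_k(0)=0$. For a general $\eta$ we apply it to $\eta-\eta(0)$, which has the same
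integral against $g$ and has norm at most $C\|\eta\|_{H^1}$.
\end{proof}

\section{Characterization of the optimal sets}\label{se:char}
To construct examples we prescribe the control and the switching function, and solve
\eqref{system} for $v$ and $s$.

\begin{proposition}\label{pr:real}
Let $0\le m_0\le\mb_0\le1$ be measurable, with $0<\into m_0<\into\mb_0$. Let $\psi\in X$ and
$\kappa>0$ be such that
\begin{equation}\label{coerc}
\into\psi g\ge\kappa\|g\|_*^2\qquad\text{whenever }\ 0\le m_0+g\le\mb_0,\ \into g=0 .
\end{equation}
For all $d,s_0,\varepsilon>0$ there are $\tau,\mu>0$ and $s\ge s_0/2$, with
$\|s-s_0\|_\infty<\varepsilon$, such that $\mu m_0$ is the only solution of \eqref{max} for
$\mb=\mu\mb_0$ and $M=\mu\into m_0$. Its switching function is $1/s_0+\tau\psi$.
\end{proposition}

\begin{proof}
Put $\varphi_\tau=1/s_0+\tau\psi$ and
\[
S(v,\tau)=\frac{e^v+d\Delta\varphi_\tau-2d\nabla\varphi_\tau\cdot\nabla v}{\varphi_\tau}
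-2d\Delta v,\qquad
G(v,\tau)=d\Delta v+d|\nabla v|^2-S(v,\tau)v .
\]
These are smooth maps from a neighborhood of the origin of $X\times\R$ into
$L^\infty(\Omega)$, and
\[
S(0,0)=s_0,\qquad G(0,0)=0,\qquad D_vG(0,0)=d\Delta-s_0 .
\]
By the implicit function theorem, for small $(\tau,\mu)$ the equation $G(v,\tau)=\mu m_0$
has a solution $v$, which tends to $0$ in $X$ as $(\tau,\mu)\to0$. Define $s=S(v,\tau)$.
There is $\tau_0\in(0,1)$ such that, for $0<\tau,\mu\le\tau_0$,
\[
\|s-s_0\|_\infty<\min\{\varepsilon,s_0/2\},\qquad0<\varphi_\tau\le2/s_0 .
\]
The system \eqref{system} holds by construction. By uniqueness, $e^v$ and $\varphi_\tau$ are
the state and the switching function of $\mu m_0$.

Every element of $\Mcal$ is of the form $\mu(m_0+g)$, with $g$ as in \eqref{coerc}. By Lemma
\ref{le:exp},
\[
J(\mu m_0+\mu g)-J(\mu m_0)\le-\tau\mu\into\psi g+C\mu^2\|g\|_*^2
\le-\mu(\tau\kappa-C\mu)\|g\|_*^2,
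\]
with $C$ independent of $\tau,\mu\in(0,\tau_0]$. We take $\tau=\tau_0$ and
$\mu<\min\{\tau_0,\tau_0\kappa/C\}$.
\end{proof}

In particular, if \eqref{coerc} holds with $\mb_0\equiv1$ and $m_0=\chi_\omega$, where
$0<|\omega|<|\Omega|$ and the essential supremum of $\psi$ on $\omega$ is zero, then
$(\omega,\psi)$ is realizable.

\begin{proof}[Proof of Theorem \ref{th:char}]
For (ii), take $\mb_0\equiv1$ and $m_0=\chi_{\{\psi<0\}}$. The functions $g$ in
\eqref{coerc} satisfy $|g|\le1$ and $\psi g=|\psi||g|$, so \eqref{coerc} follows from Lemma
\ref{le:maz}. Since $\Omega$ is connected and $\psi$ changes sign, the supremum of $\psi$ on
$\{\psi<0\}$ is zero. Proposition \ref{pr:real} now applies. We prove (i) in four steps.

{\bf Step 1.} Lemma \ref{le:exp} gives $\kappa>0$ such that
\begin{equation}\label{opt}
\into\varphi^*(m-m^*)\ge\kappa\|m-m^*\|_*^2\qquad\text{for all }m\in\Mcal .
\end{equation}
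Let $\psi=\varphi^*-c^*$. Since $\Mcal$ has more than one element, \eqref{opt} shows that
$\psi\not\equiv0$. By the definition of $c^*$, we have $m^*=0$ a.e.\ on $\{\psi>0\}$. Also
$m^*=\mb$ a.e.\ on $\{\psi<0\}$, because otherwise we could lower $\into\varphi^*m$ by
moving some of the dose to points where $\varphi^*$ is smaller.

Put $a_-=m^*$ and $a_+=\mb-m^*$. Both have positive integral, and
\[
a_\pm=\mb\ \text{ on }\{\pm\psi>0\},\qquad a_\pm=0\ \text{ on }\{\pm\psi<0\}.
\]
By \eqref{opt}, if $0\le g_\pm\le a_\pm$ and $\into g_+=\into g_-$, then
\begin{equation}\label{swap}
\kappa\|g_+-g_-\|_*^2\le\into|\psi|(g_++g_-).
\end{equation}
These properties are unchanged when $(\psi,a_+,a_-)$ is replaced by $(-\psi,a_-,a_+)$. We
may thus assume that $\{\psi>0\}\ne\emptyset$.

{\bf Step 2.} We find two separate places where a small dose can be added at quadratic cost.
Both $\{\psi>0\}$ and $\{\psi\le0\}$ have positive measure, the latter because it carries
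$a_-$. There are at least two points of $\Omega$ all of whose neighborhoods meet both sets in
positive measure. Otherwise $\chi_{\{\psi>0\}}$ would be locally a.e.\ constant on $\Omega$
minus a point, which is connected since $n\ge2$. Choose balls $D_1,D_2\Subset\Omega$ centered
at two such points, with $4\sigma:=\dist(D_1,D_2)>0$.

The function $T=\min\{\psi^+,\tau\}$ vanishes on a fixed subset of $D_i$ of positive measure.
For small $\tau>0$, the Poincar\'e inequality gives
\[
c\tau\le\int_{D_i}T\le C\int_{D_i}|\nabla T|\le C\,|D_i\cap\{0<\psi<\tau\}| .
\]
Since $\mb$ is bounded from below, there are $\lambda_0,C_1>0$ such that, for
$0<\lambda\le\lambda_0$ and $i=1,2$, we can find $g_+$ with
\begin{equation}\label{reservoir}
0\le g_+\le a_+\chi_{D_i\cap\{0<\psi<C_1\lambda\}},\qquad\into g_+=\lambda .
\end{equation}

{\bf Step 3.} We claim that
\begin{equation}\label{half}
\int_{F\cap\{|\psi|\le t\}}a_-\le Ct\capa F
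\end{equation}
for all $t>0$ and all compact $F\subset\overline\Omega$. By a finite covering, we may assume
that $F\subset\overline B_r(x)$ for some $x\in\overline\Omega$, where $r\le\sigma$ is a small
radius independent of $F$ and $t$.

Let $g_-=a_-\chi_{F\cap\{|\psi|\le t\}}$, and suppose $\lambda:=\into g_->0$. If $r$ is
small, then $\lambda\le\lambda_0$. One of the balls $D_i$ is disjoint from $B_{2\sigma}(x)$,
and we choose $g_+$ there as in \eqref{reservoir}. Let $\zeta$ be a cut-off function equal to
$1$ on $\overline B_\sigma(x)$ and supported in $B_{2\sigma}(x)$. If $\eta\ge1$ on $F$, then
\[
\lambda\le\into(g_--g_+)\zeta\eta\le C\|g_+-g_-\|_*\|\eta\|_{H^1}.
\]
Taking the infimum over $\eta$ and using \eqref{swap}, we obtain
\[
\lambda^2\le C\,(t\lambda+C_1\lambda^2)\capa F,
\]
with $C$ independent of $r$. Since $n\ge2$, the capacity of
$\overline B_r(x)\cap\overline\Omega$ tends to zero with $r$, uniformly in $x$. For small $r$
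the last term can therefore be absorbed, and \eqref{half} follows.

{\bf Step 4.} Taking $F=\overline\Omega$ and $t\to0$ in \eqref{half}, we see that $a_-=0$
a.e.\ on $\{\psi=0\}$. Hence $m^*=\mb\chi_{\{\psi<0\}}$, and $\{\psi<0\}\ne\emptyset$. Steps
2 and 3 now apply to $(-\psi,a_-,a_+)$ as well, and give \eqref{half} for $a_+$. Adding the
two estimates proves \eqref{cap}, because $a_++a_-=\mb$ is bounded from below.
\end{proof}

\begin{remark}\label{rem:mbar}
The lower bound on $\mb$ cannot be dropped. Take balls $B\Subset B'\Subset\Omega$, any
measurable $\omega\subset B$ with $|\omega|>0$, and a smooth $\psi$ equal to $0$ on $B$ and
to $1$ outside $B'$. Let $m_0=\chi_\omega$ and $\mb_0=\chi_\omega+\chi_{\Omega\setminus B'}$.
The functions $g$ in \eqref{coerc} satisfy
$\into\psi g=\frac12\|g\|_1\ge\frac12\|g\|_2^2\ge\frac12\|g\|_*^2$. By Proposition
\ref{pr:real}, the arbitrary set $\omega$ is optimal for suitable data, and
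$\varphi^*\equiv c^*$ on it.
\end{remark}

\section{Qualitative properties of the free boundary}\label{se:reg}
In this section $n\ge2$ and $\psi=\varphi^*-c^*$. By Theorem \ref{th:char} and Lemma
\ref{le:maz}, inequality \eqref{trace} holds. We first approximate $\psi$ by quadratic forms
near $\Sigma$; compare \cite[Proposition 3.7]{ASW}. Let $P(x,r)$ be the mean of $D^2\psi$ on
$B_r(x)$.

\begin{lemma}\label{le:bmo}
There is $C_0$, depending only on $n$ and $\|\Delta\psi\|_\infty$, with the following
property. For each compact $\Sigma_0\subset\Sigma$ there is $\bar r>0$ such that, if
$x\in\Sigma_0$, $r\le\bar r$ and $P=P(x,r)$, then $B_r(x)\Subset\Omega$ and
\begin{equation}\label{quad}
|\nabla\psi(x+\xi)-P\xi|\le C_0r,\qquad
|\psi(x+\xi)-\tfrac12P\xi\cdot\xi|\le C_0r^2\qquad\text{for }|\xi|\le r .
\end{equation}
Moreover $|\operatorname{tr}P|\le C_0$ and $|P(x,r)-P(x,r/2)|\le3C_0$.
\end{lemma}

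\begin{proof}
Write $\psi$ as the Newtonian potential of $\chi_\Omega\Delta\psi$ plus a harmonic function.
By the Calder\'on--Zygmund theory, the Hessian of the potential has BMO seminorm at most
$C(n)\|\Delta\psi\|_\infty$ (see \cite[Chapter IV]{St}). If $\bar r$ is small, the Hessian of
the harmonic part oscillates by at most $1$ on $B_r(x)$. By the John--Nirenberg inequality,
the mean of $|D^2\psi-P|^{2n}$ on $B_r(x)$ is then bounded in terms of $n$ and
$\|\Delta\psi\|_\infty$.

Since $\nabla\psi(x)=0$, Morrey's inequality gives the first estimate in \eqref{quad}. The
second follows by integration, since $\psi(x)=0$. The trace of $P$ is a mean of $\Delta\psi$.
The last assertion follows by comparing the first estimate at the radii $r$ and $r/2$.
\end{proof}

When $P$ is large, the ball contains a regular piece of $\Gamma$ which is far from $\Sigma$.

\begin{lemma}\label{le:piece}
Let $\theta=1/(64n)$. There is $a_0=a_0(n,C_0)$ such that, if $x,r$ are as in Lemma
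\ref{le:bmo} and $a:=|P(x,r)|\ge a_0$, then $B_r(x)$ contains a ball $B'$ with
$\dist(B',\Sigma)\ge\theta r$ and
\[
|B'\cap\{|\psi|\le t\}|\ge c(n)\,\frac{t\,r^{n-2}}a\qquad\text{for }0<t\le r^2 .
\]
\end{lemma}

\begin{proof}
Replacing $\psi$ by $r^{-2}\psi(x+r\,\cdot)$, we may assume $x=0$ and $r=1$. Take
$a_0=(1+C_0)/\theta^2$. The matrix $P$ has an eigenvalue of modulus $a$. Since
$|\operatorname{tr}P|\le a/2$, it also has one of the opposite sign and of modulus at least
$a/(2n)$. In the plane spanned by two corresponding eigenvectors, choose $\xi$ with
$|\xi|=\frac12$ and $P\xi\cdot\xi=0$. Then $|P\xi|\ge a/(4n)=16\theta a$. With
$e=P\xi/|P\xi|$, \eqref{quad} gives
\[
|\psi(\xi)|\le\theta^2a,\qquad\text{and}\qquad
8\theta a\le\partial_e\psi\le|\nabla\psi|\le2a\quad\text{on }B_{4\theta}(\xi).
\]
In particular $B_{4\theta}(\xi)$ does not meet $\Sigma$. We take $B'=B_{2\theta}(\xi)$.

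If $\xi'\perp e$ and $|\xi'|\le\theta^2$, then $|\psi(\xi+\xi')|\le3\theta^2a$. On the
segment $\{\xi+\xi'+\lambda e:|\lambda|\le\theta\}\subset B'$, the function $\psi$ therefore
takes all values between $-5\theta^2a$ and $5\theta^2a$. As $5\theta^2a\ge1\ge t$, the part
of the segment where $|\psi|\le t$ has length at least $t/a$. Integration in $\xi'$ completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
{\bf Step 1.} Taking $\eta=1$ in \eqref{trace} and recalling that $\psi$ is Lipschitz, we
find
\begin{equation}\label{layer}
|\{|\psi|\le t\}|\le Ct,\qquad|\{x\in\Omega:\dist(x,\Gamma)<r\}|\le Cr .
\end{equation}
Since $|B_r(x)\cap\Omega|\ge cr^n$ for $x\in\Omega$ and small $r$, a maximal $2r$-separated
subset of $\Gamma$ has at most $Cr^{1-n}$ points. Thus $\Hcal^{n-1}(\Gamma)<\infty$. A set
whose boundary has finite $\Hcal^{n-1}$ measure has finite perimeter, so (i) follows.

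{\bf Step 2.} We turn to (ii), and fix a nonempty compact set $\Sigma_0\subset\Sigma$. In
Steps 2--4, the constants $c,C,C_2$ depend only on $n$, $C_0$ and $\Lambda'$. The constants
$C'$ may also depend on $\Omega$, $\psi$ and $\Sigma_0$, but not on the parameters $N,\beta$
below.

Let $\rho=\dist(\cdot,\Sigma_0)$ and $r_k=2^{-k}$, and fix $k_0\ge1$ with
$r_{k_0}\le\bar r$. Let $Z_k$ be a maximal $2r_k$-separated subset of $\Sigma_0$. The balls
$B_{r_k}(x)$, $x\in Z_k$, are disjoint, and $|\{\rho\le r_k\}|\le Cr_k^n\,\#Z_k$. For a large
integer $N$ and $0<\beta\le\frac14$, define
\[
\eta=\max\{\rho,r_N\}^{-\beta},\qquad E=\sum_{k=k_0}^Nr_k^{n-2-2\beta}\,\#Z_k .
\]
On $\{r_{k+1}<\rho\le r_k\}$ we have $|\nabla\eta|^2\le C\beta^2r_k^{-2-2\beta}$. Moreover
$\eta^2\le1+\rho^{-1/2}$, which is integrable by \eqref{layer}. Hence
\begin{equation}\label{energy}
\|\eta\|_{H^1}^2\le C\beta^2E+C' .
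\end{equation}

{\bf Step 3.} We show that, for $N$ large,
\begin{equation}\label{key}
E\le CN\|\eta\|_{H^1}^2 .
\end{equation}
Note that $\eta\ge r_k^{-\beta}$ on $B_{r_k}(x)$ for $x\in Z_k$ and $k\le N$. Let $Z_k'$ be
the set of $x\in Z_k$ with $|P(x,r_k)|<a_0$, and let $Z_k''=Z_k\setminus Z_k'$.

If $x\in Z_k'$, then $|\psi|\le(a_0+C_0)r_k^2$ on $B_{r_k}(x)$. Using \eqref{trace} with
$t=(a_0+C_0)r_k^2$, we get
\[
r_k^{n-2-2\beta}\,\#Z_k'\le C\|\eta\|_{H^1}^2
\]
for each of the at most $N$ values of $k$.

If $x\in Z_k''$, Lemma \ref{le:piece} provides a ball
$B'_{k,x}\subset B_{r_k}(x)\cap\{\theta r_k\le\rho\le r_k\}$. These balls are disjoint for
fixed $k$, so the whole family has overlap bounded in terms of $n$. By Lemma \ref{le:bmo},
\[
|P(x,r_k)|\le\max_{\Sigma_0}|P(\cdot,r_{k_0})|+3C_0N\le4C_0N
\]
for $k_0\le k\le N$ and $N$ large. We now apply \eqref{trace} only once, with $t=r_N^2$:
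\[
\frac{ct}N\sum_{k=k_0}^Nr_k^{n-2-2\beta}\,\#Z_k''
\le\sum_{k=k_0}^N\sum_{x\in Z_k''}\int_{B'_{k,x}\cap\{|\psi|\le t\}}\eta^2
\le Ct\|\eta\|_{H^1}^2 .
\]
The two estimates together give \eqref{key}.

{\bf Step 4.} By \eqref{energy} and \eqref{key}, $E\le C_2N\beta^2E+C'N$. For $N$ large we
can choose $\beta=(2C_2N)^{-1/2}$, and then $E\le C'N$. Keeping only the last term of $E$, we
obtain
\[
\#Z_N\le C'N\,r_N^{2-n}\,e^{-2A\sqrt N},\qquad A:=\frac{\ln2}{\sqrt{2C_2}} .
\]
If $2r_N\le r<4r_N$, the balls of radius $r$ centered on $Z_N$ cover $\Sigma_0$, and
$h_A(r)\,\#Z_N\le C'Ne^{-A\sqrt N}\to0$. The number $A$ does not depend on $\Sigma_0$, and
$\Sigma$ is a countable union of compact sets. This proves (ii).

{\bf Step 5.} Let $n=2$. Step 4 gives $\#Z_N\to0$, which is impossible for a nonempty
$\Sigma_0$. Hence $\Sigma=\emptyset$.

Let $D$ be a component of $\{\psi<0\}$, and let $T=\chi_D\min\{|\psi|,t\}\in H^1(\Omega)$.
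Then $\|\nabla T\|_2^2=\into T\Delta\psi\le Ct|D|$. Since $T$ vanishes on the fixed open set
$\{\psi>0\}$, the planar Sobolev--Poincar\'e inequality gives
\[
\|T\|_2^2\le C\|\nabla T\|_1^2\le Ct\,|D|\,|D\cap\{|\psi|\le t\}| ,
\]
with $C$ independent of $D$. As $t\to0$, $\|T\|_2^2/t^2\to|D|$. Therefore
$\liminf_{t\to0}t^{-1}|D\cap\{|\psi|\le t\}|\ge1/C$ for every component $D$. By
\eqref{layer}, there are only finitely many components.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{se:sharp}
By Theorem \ref{th:char} and Lemma \ref{le:maz}, we need a sign-changing $\psi\in X$ which
satisfies \eqref{trace} and has a large set of critical zeros. The following estimate, valid
in every dimension, takes care of the regular zeros.

\begin{lemma}\label{le:cube}
Let $Q$ be a cube of side $r$ with an edge parallel to the unit vector $e$. If
$\psi\in C^1(Q)$ and $\partial_e\psi\ge\gamma>0$ on $Q$, then
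\[
\int_{Q\cap\{|\psi|\le t\}}\eta^2\le\frac{4t}{\gamma r}\int_Q(\eta^2+r^2|\nabla\eta|^2)
\qquad\text{for all }t>0,\ \eta\in H^1(Q).
\]
\end{lemma}

\begin{proof}
On each segment $I$ crossing $Q$ in the direction $e$, the set $\{|\psi|\le t\}$ has length
at most $2t/\gamma$, while $\sup_I\eta^2\le\frac2r\int_I(\eta^2+r^2|\partial_e\eta|^2)$. We
conclude by Fubini's theorem.
\end{proof}

\begin{remark}\label{rem:loc}
Suppose that $\psi\in X$ does not vanish on $\partial\Omega$, and that the open set $V$
contains $\{\psi=0,\nabla\psi=0\}$. Then \eqref{trace} holds with the integral restricted to
$\Omega\setminus V$. Indeed, $\{\psi=0\}\setminus V$ is covered by finitely many open cubes
in $\Omega$ as in Lemma \ref{le:cube}. On the rest of $\Omega\setminus V$ we have
$|\psi|\ge c$, so that part contributes only when $t\ge c$.
\end{remark}

\subsection{A Cantor set and a Hardy inequality}
Fix $\alpha\in(0,1]$. In the rest of this section the constants may depend on $\alpha$. For
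$r>0$ put
\[
\ell(r)=\max\{1,\ln(1/r)\},\qquad f(r)=e^{\frac\alpha2\sqrt{\ell(r)}},\qquad h(r)=rf(r)^2 .
\]
The function $f$ is nonincreasing, $h$ is increasing, and $\frac12\le rh'(r)/h(r)<1$ for
$r<1/e$. Define $l_0=\frac18$, and $l_k$ by $h(l_k)=2^{-k}h(l_0)$. Then
$l_k/4\le l_{k+1}<l_k/2$.

Starting from $[2,2+l_0]$, replace at each stage every interval of length $l_k$ by its two
closed end subintervals of length $l_{k+1}$. Let $\Ccal$ be the resulting Cantor set. It is
Lebesgue negligible, since $2^kl_k\to0$. Let $\delta(z)=\dist(z,\Ccal)$, and let $\mu_\Ccal$
be the probability measure giving mass $2^{-k}$ to each interval of stage $k$. An interval $I$
with $l_{k+1}<|I|\le l_k$ meets at most two intervals of stage $k$. Therefore
\begin{equation}\label{frost}
\mu_\Ccal(I)\le Ch(|I|)\qquad\text{for every interval }I .
\end{equation}
We also have
\begin{equation}\label{dens}
|\{z\in I:\delta(z)\le r\}|\le CR\,\frac{f(R)^2}{f(r)^2}
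\qquad\text{if }0<r\le R,\ |I|=2R .
\end{equation}
This is trivial for $r>l_0$. If $l_{k+1}<r\le l_k$, the intervals of stage $k$ within
distance $r$ of $I$ lie in an interval of length $12R$, and each has mass at least $ch(r)$.
By \eqref{frost} there are at most $Ch(R)/h(r)$ of them. The $r$-neighborhood of each has
length at most $6r$, and \eqref{dens} follows.

We write points of $\R^3$ as $x=(y,z)\in\R^2\times\R$, and set
\[
U=\{|y|<1\}\times(1,3),\qquad W(y,z)=\frac1{|y|^2\ell(|y|)+\delta(z)^2}.
\]

\begin{lemma}\label{le:hardy}
For every $\eta\in C_c^\infty(\R^3)$ we have
$\displaystyle\int_UW\eta^2\le C\int_{\R^3}|\nabla\eta|^2$.
\end{lemma}

\begin{proof}
Let $\rho=(|y|^2+\delta(z)^2)^{1/2}$ be the distance to $\{0\}\times\Ccal$. We apply the Schur
test with the function $f(\rho)$.

{\bf Step 1.} For $R>0$ and any interval $I$ of length $2R$, we claim that
\begin{equation}\label{slab}
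\int_{U\cap\{z\in I\}}Wf(\rho)\le CR\,\frac{f(R)}{\sqrt{\ell(R)}} .
\end{equation}
Fix $z\in(1,3)\setminus\Ccal$, and let $\sigma=\min\{\delta(z),R\}\le1$. For $|y|<\sigma$, the
arithmetic--geometric mean inequality gives $W\le(2|y|\sigma\sqrt{\ell(\sigma)})^{-1}$, and
$f(\rho)\le f(\sigma)$. For $|y|\ge\sigma$ we use $W\le(|y|^2\ell(|y|))^{-1}$ and
$f(\rho)\le f(|y|)$. Thus
\[
\int_{|y|<1}Wf(\rho)\,dy\le\frac{\pi f(\sigma)}{\sqrt{\ell(\sigma)}}
+2\pi\int_\sigma^1\frac{f(r)}{r\ell(r)}\,dr
\le\frac{Cf(\sigma)}{\sqrt{\ell(\sigma)}}\le\frac{Cf(\sigma)}{\sqrt{\ell(R)}} .
\]
In the second inequality we substituted $\xi=\sqrt{\ell(r)}$ for $r<1/e$, and used
$\int_1^Le^{\alpha\xi/2}\,d\xi/\xi\le Ce^{\alpha L/2}/L$. By \eqref{dens},
\[
|\{z\in I:f(\delta(z))>\lambda f(R)\}|\le CR\lambda^{-2}\qquad\text{for }\lambda\ge1 .
\]
Hence $\int_If(\min\{\delta(z),R\})\,dz\le CRf(R)$, which proves \eqref{slab}. In particular
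$W\in L^1(U)$.

{\bf Step 2.} For $x\in U$ with $\rho_0:=\rho(x)>0$, we claim that
\begin{equation}\label{schur}
\int_U\frac{W(x')f(\rho(x'))}{|x-x'|}\,dx'\le Cf(\rho_0).
\end{equation}
On $B_{\rho_0/2}(x)$ we have $W\le\rho^{-2}\le4\rho_0^{-2}$ and $f(\rho)\le Cf(\rho_0)$, so
this ball contributes at most $Cf(\rho_0)$. The rest of $U$ is covered by the shells
$\{R/2\le|x-x'|<R\}$ with $R=2^j\rho_0\le6$, $j\ge0$. By \eqref{slab}, each shell contributes
at most $Cf(R)/\sqrt{\ell(R)}$. Since $f$ and $\ell$ vary by bounded factors on dyadic
intervals, the sum is at most
\[
C\int_{\rho_0}^{12}\frac{f(r)}{r\sqrt{\ell(r)}}\,dr\le Cf(\rho_0).
\]
The last inequality holds because the integrand equals $-4f'(r)/\alpha$ for $r<1/e$.

{\bf Step 3.} By \eqref{schur} and the Schur test, the kernel $|x-x'|^{-1}$ defines a bounded
operator on $L^2(U,W\,dx)$. Let $g=\eta W\chi_U$. The Cauchy--Schwarz inequality for the
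Newtonian energy gives
\[
\int_UW\eta^2=\int g\eta
\le\|\nabla\eta\|_{L^2(\R^3)}\Big(\iint\frac{g(x)g(x')}{4\pi|x-x'|}\,dx\,dx'\Big)^{1/2}
\le C\|\nabla\eta\|_{L^2(\R^3)}\Big(\int_UW\eta^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The switching function}
Define $b=0$ on $\Ccal$, $b=\delta^2$ outside $[2,2+l_0]$, and
\[
b(z)=\frac{(z-z_1)^2(z_2-z)^2}{(z_2-z_1)^2}
\qquad\text{on each bounded gap $(z_1,z_2)$ of }\Ccal .
\]
Then $\delta^2/4\le b\le\delta^2$. On each gap $|b''|\le2$, and $b,b'$ vanish at the
endpoints, so $b\in C^1(\R)$ and $b'$ is Lipschitz. On $U$ we set
\[
\Psi(y,z)=q(y)+b(z),\qquad q(y)=|y|^2+2y_1y_2\ln\frac1{|y|},\quad q(0)=0 .
\]
The function $\Psi$ is of class $C^1$ and has bounded distributional Laplacian, since
$\Delta q=4-8y_1y_2/|y|^2$.

\begin{lemma}\label{le:Psi}
\begin{itemize}
\item[(a)] $\{\Psi\le0\}\subset\{|y|\le1/e\}\times[\frac32,\frac52]$, and
$\{\Psi=0,\nabla\Psi=0\}=\{0\}\times\Ccal$.
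\item[(b)] There is $r_*\in(0,\frac14)$ such that, with
$V=\{|y|<r_*\}\times(\frac32,\frac52)$,
\[
\int_{V\cap\{|\Psi|\le t\}}\eta^2\le Ct\|\eta\|_{H^1(U)}^2
\qquad\text{for all }t>0,\ \eta\in H^1(U).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) In polar coordinates,
\[
q=r^2\big(1+\ln(1/r)\sin2\vartheta\big)\ge r^2\big(1-\ln(1/r)\big)\ge-e^{-3}/2 .
\]
So $\Psi\le0$ forces $r\le1/e$ and $\delta^2\le2e^{-3}<\frac19$, which gives the inclusion.
On the axis $y=0$ the zeros of $\Psi$ are the points with $z\in\Ccal$, and they are critical.
At a critical zero with $y\ne0$ we would have $\sin2\vartheta=-1$ and $r=e^{-3/2}$, hence
$b(z)=e^{-3}/2$. Since $b\le1/256<e^{-3}/2$ on $[2,2+l_0]$, the point $z$ would lie outside
this interval, where $b'\ne0$. This is a contradiction.

(b) We have $\nabla q=2\ell(|y|)(y_2,y_1)+O(|y|)$ as $y\to0$. For $\bar y\ne0$, let $Q$ be the
square with center $\bar y$, side $|\bar y|/4$, and an edge parallel to
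$e=(\bar y_2,\bar y_1)/|\bar y|$. Put $\lambda_Q=|\bar y|^2\ell(|\bar y|)$. If $r_*$ is small
and $|\bar y|\le r_*$, then on $Q$
\[
\partial_eq\ge|\bar y|\ell(|\bar y|),\qquad|q|\le2|y|^2\ell(|y|)\le C_3\lambda_Q .
\]
We cover $\{0<|y|<r_*\}$ by such squares with bounded overlap, using a fixed number of them
for each dyadic annulus.

Fix a smooth $\eta$, a value of $z$, and a square $Q$ of the covering. If
$b(z)\le2C_3\lambda_Q$, then $1/\lambda_Q\le CW$ on $Q$, and Lemma \ref{le:cube} gives
\[
\int_{Q\cap\{|\Psi(\cdot,z)|\le t\}}\eta^2\,dy\le Ct\int_Q(W\eta^2+|\nabla_y\eta|^2)\,dy .
\]
If $b(z)>2C_3\lambda_Q$, then $\Psi\ge b(z)/2\ge c/W$ on $Q$. Thus $1\le CtW$ wherever
$|\Psi|\le t$, and the same inequality holds. Summing over $Q$ and integrating in $z$, we
obtain
\[
\int_{V\cap\{|\Psi|\le t\}}\eta^2\le Ct\int_{V'}(W\eta^2+|\nabla\eta|^2),
\qquad V'=\{|y|<2r_*\}\times(\tfrac32,\tfrac52)\Subset U .
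\]
We conclude by applying Lemma \ref{le:hardy} to $\zeta\eta$, where $\zeta\in C_c^\infty(U)$
equals $1$ on $V'$, and by density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take $\alpha=\min\{1,A/2\}$. Write $x=(y,x'')\in\R^2\times\R^{n-2}$, and for $E\subset U$ let
$\widetilde E=\{x:(y,|x''|)\in E\}$. Membership in $\Scal$ is preserved by translations and
dilations of the domain, so we may assume $\widetilde U\Subset\Omega$. Choose
$\zeta\in C_c^\infty(\widetilde U)$ with $0\le\zeta\le1$ and $\zeta=1$ on
$\{|y|\le\frac12,\ \frac54\le|x''|\le\frac{11}4\}$. Define
\[
\psi(x)=\zeta(x)\Psi(y,|x''|)+1-\zeta(x),\qquad\omega=\{\psi<0\}.
\]
Then $\psi\in X$, it changes sign, and it equals $1$ near $\partial\Omega$. By Lemma
\ref{le:Psi}(a), its set of critical zeros is
\[
\Sigma=\{x:\ y=0,\ |x''|\in\Ccal\}.
\]
We use polar coordinates in $x''$, whose Jacobian lies between $1$ and $3^{n-3}$ on
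$\widetilde U$. Integrating the inequality of Lemma \ref{le:Psi}(b) over $\mathbb S^{n-3}$
(two points if $n=3$) gives \eqref{trace} with the integral restricted to $\widetilde V$.
Remark \ref{rem:loc} deals with $\Omega\setminus\widetilde V$. So $\psi\in\Scal$, and
$(\omega,\psi)$ is realizable by Theorem \ref{th:char}.

The product of $\mu_\Ccal$ and the uniform measure on $\mathbb S^{n-3}$ is carried by
$\Sigma$. By \eqref{frost}, it gives mass at most $Cr^{n-3}h(r)=Ch_\alpha(r)$ to any set of
small diameter $r$. Hence $\Hcal^{h_\alpha}(\Sigma)>0$. Since $h_A/h_\alpha\to\infty$ as
$r\to0$, we get $\Hcal^{h_A}(\Sigma)=\infty$. Moreover $h_\alpha(r)=o(r^\gamma)$ for every
$\gamma<n-2$, and $\Sigma\subset\{y=0\}$, so $\Sigma$ has dimension $n-2$.

Finally, let $x_0\in\Sigma$. Since $b\le\delta^2$,
\[
\frac{\psi(x_0+rx)}{r^2\ln(1/r)}\longrightarrow2x_1x_2
\qquad\text{locally uniformly as }r\to0,
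\]
which gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{th:one}}\label{se:one}
In dimension one points have positive capacity, and the absorption argument in the proof of
Theorem \ref{th:char} is not available. The one-dimensional examples below use this.

\begin{proof}[Proof of Theorem \ref{th:one}]
(i) Choose $\psi\in C^\infty([0,1])$ with $\psi'(0)=0$, $\psi'(\frac14)>0$, and
\[
\psi<0\ \text{ on }[0,\tfrac14),\qquad\psi>0\ \text{ on }(\tfrac14,\tfrac12),\qquad
\psi=0\ \text{ on }[\tfrac12,1].
\]
Let $g$ be as in \eqref{coerc}, with $m_0=\chi_{(0,1/4)}$ and $\mb_0\equiv1$. Then
$\psi g\ge0$. The negative part $g^-$ is at most $1$, vanishes outside $(0,\frac14)$, and has
integral $\lambda=\frac12\|g\|_1$. Since $|\psi(x)|\ge c(\frac14-x)$ on $(0,\frac14)$,
\[
\into\psi g\ge c\int_0^{1/4}(\tfrac14-x)\,g^-\,dx\ge\frac c2\lambda^2\ge c'\|g\|_*^2 ,
\]
where we used the embedding of $H^1(0,1)$ in $L^\infty(0,1)$. So \eqref{coerc} holds.
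Replacing $g$ by $-g$, we see that it also holds for $-\psi$ and $m_0=\chi_{(1/4,1)}$.
Proposition \ref{pr:real} shows that both pairs are realizable.

(ii) We may assume $0\in\Omega$. Choose $R>0$ with $\sin\ln R=1$ and $B_{2R}\Subset\Omega$.
Let $\zeta\in C_c^\infty(B_{2R})$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B_R$, and put
\[
\psi(x)=\zeta(x)\,|x|^2\sin\ln|x|+1-\zeta(x).
\]
Then $\psi\in X$, and $\{\psi<0\}$ consists of infinitely many spherical shells (intervals if
$n=1$) with disjoint closures.

Consider the shells $\{|\ln|x|-j\pi|\le\frac14\}$, $j\in\mathbb Z$, which are contained in
$B_R$. On each of them the radial derivative of $\psi$ has constant sign and modulus at least
$|x|/3$. Outside their union, $|\psi|\ge c|x|^2$. We apply Lemma \ref{le:cube} on the radial
segments of each shell, where the Jacobian $|x|^{n-1}$ varies by a bounded factor. Outside the
shells we use that $1\le Ct/|x|^2$ on $\{|\psi|\le t\}$. This gives
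\[
\int_{\{|\psi|\le t\}}\eta^2\le Ct\into\Big(|\nabla\eta|^2+\frac{\eta^2}{|x|^2}\Big).
\]
If $n\ge3$, Hardy's inequality yields \eqref{trace}, and Theorem \ref{th:char}(ii) applies.
If $n=1$, Hardy's inequality yields \eqref{trace} for functions with $\eta(0)=0$. Lemma
\ref{le:maz}(c) then gives \eqref{coerc} with $m_0=\chi_{\{\psi<0\}}$ and $\mb_0\equiv1$, and
Proposition \ref{pr:real} completes the proof.
\end{proof}

\end{document}
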